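# Common Knowledge of Payoffs and Learning in Games with Public Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** A patient agent who is learning how others play may use a strictly dominated strategy as an experiment, so opponents who know her payoffs cannot rule it out. We determine what they can rule out in finite games with *public moves*, a class that contains signaling games and all multistage games with observed actions and complete information. Agents are Bayesian, discount geometrically, observe terminal nodes, and have priors that are independent across opponents' information sets. For almost all payoffs, a move is made by some optimizing learner if and only if it is *piecewise rational*: her moves up to and including it split into pieces, each optimal under a single conjecture, with cuts only where she has something to learn. Iterating this test gives exactly the paths that can occur in steady states when payoffs and rationality are common knowledge, and no agent then observes an event of prior probability zero. In generic multistage games of the above kind, every subgame-perfect outcome survives, including those that forward induction rejects. Under perfect information, only the backward-induction outcome does.

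JEL classification codes: C72, C73, D83

## 1 Introduction

Models of learning in games usually assume that agents know nothing about their opponents' payoffs, while rationalizability and most refinements assume that payoffs and rationality are common knowledge. Fudenberg and He (2020) bring payoff information into a learning model of signaling games. Their agents learn from experience, starting from priors that exclude dominated signals and conditionally dominated responses. They close by pointing out an obstacle to doing the same in other extensive-form games. A learner may choose a strictly dominated strategy for the sake of what it reveals, and an opponent who had excluded that strategy would be unable to update.

So before payoff information can be added to a learning model, we need to know what it implies. Which moves can be made by someone who is rational but still learning? Which remain when she knows that her opponents are rational learners, knows that they know it, and so on?

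This paper answers both questions for finite games with *public moves*. Roughly, these are games where opponents observe a player's past moves, and where whatever she did not know at one move is revealed before her next. We keep the learning model of Fudenberg and He (2020), including priors that are independent across information sets.

A player who faces the game once needs a single conjecture to justify all of her moves along a path. A learner may use several. She can switch to a new one wherever there is an uncertain move by an opponent that she can observe whatever she does next. We call such points *breaks*, and call a move *piecewise rational* if each stretch between breaks on the way to it is optimal under some conjecture. Theorem 1 shows that learners make only piecewise rational moves, whatever their payoffs and patience. Theorem 2 proves the converse for almost all payoffs: every piecewise rational move is made by some sufficiently patient learner, and the expected number of times she makes it can be arbitrarily large.

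Theorem 2 is the main technical result. It is not enough that a move be informative, since the information may concern a part of the tree that no best response ever reaches. Such information can still be worth acquiring if it lowers the cost of another experiment, whose purpose may in turn be to lower the cost of a third. We construct priors that produce these nested experiments to any depth.

Iterating the test defines *piecewise rationalizability*. For almost all payoffs, Theorem 3 shows that each round corresponds exactly to one order of knowledge of payoffs and rationality, that priors embodying this knowledge are never contradicted, and that

$$\text{paths possible in steady states under common knowledge}\;=\;\text{piecewise rationalizable paths}.$$

In generic multistage games with observed actions and complete information, the procedure eliminates no subgame-perfect outcome, and under perfect information it leaves only the backward-induction outcome. Thus backward induction carries over to patient learners, while forward-induction arguments against subgame-perfect outcomes do not.

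### 1.1 Related Literature

The steady-state model is due to Fudenberg and Levine (1993), with geometric lifetimes as in Fudenberg and He (2018). Fudenberg and Levine note that dominated strategies might serve as experiments. The closest subsequent paper is Clark, Fudenberg, and He (2022). They show that this happens and can overturn forward induction, and they observe that a strategy is not used when another gives the same information and a higher payoff. Their priors have full support, and they do not characterize the moves that learners can make.

Also with full-support priors, Fudenberg and He (2026a) prove that patient learning leads to Nash equilibrium under a bound on prior densities. Fudenberg and He (2026b) compute limiting off-path beliefs in signaling games. They also obtain the subgame-perfect outcome in perfect-information games without ties where no one moves twice, provided planning horizons are comparable to lifetimes, and show that this can fail with repeated moves.

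Theorems 1 and 2 play the role for learners that best responses play in rationalizability (Bernheim, 1984; Pearce, 1984; Battigalli, 1997). Battigalli and Bordoli (2024) combine strategic reasoning with learning for impatient players, and obtain self-confirming equilibria in strongly rationalizable conjectures. Dekel, Fudenberg, and Levine (1999) add payoff information to self-confirming equilibrium without an explicit learning process. Backward rationalizability (Perea, 2014; Penta, 2015) assumes that players draw no inferences about rationality from past moves. Here the limits on such inferences are derived, and strictly dominated strategies are actually played. De Oliveira and Lamba (2025) characterize the choice sequences that some exogenous flow of information can justify, whereas our agents must generate their own information.

Our proofs use the change-of-measure argument of Lai and Robbins (1985) and the decomposition of regret across information sets familiar from Zinkevich et al. (2007).

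## 2 Piecewise Rationalizability

### 2.1 Games with Public Moves

Fix a finite extensive-form game with perfect recall in which chance moves have known, positive probabilities. There is one population for each player role, or one for each type when types are fixed for life, as they are for senders in Fudenberg and He (2020). Let $T_i$ be the game tree conditional on population $i$'s type, with simultaneous moves ordered so that $i$ moves last. Her payoff at terminal node $z$ is $u_i(z)$. A *move* of $i$ is a pair $e=(I,a)$, where $I$ is one of her information sets and $a$ is an action there.

**Definition 1.** The game has *public moves* if each $T_i$ satisfies:

- **(P1)** Any two nodes in the same information set of an opponent are preceded by the same moves of $i$.
- **(P2)** If $i$ has moved before reaching her information set $I$, then all nodes of $I$ have the same last preceding decision node of $i$.

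By a *multistage game* we mean a complete-information game with at least two players in which, at every nonterminal history, the players simultaneously choose from finite (possibly singleton) sets, chance then moves, and all of these actions are observed. Multistage games have public moves. So do signaling games, and chain-store games in which an incumbent of fixed private type faces entrants who each move once and observe all past actions.

A *restriction* $B$ assigns a nonempty set of actions $B(h)$ to every information set $h$ of every player. Let $T_i(B)$ be $T_i$ after the opponents' actions outside $B$ are deleted. All of $i$'s own actions remain. Following Fudenberg and He (2026a), we call the opponents' information sets in this tree *sources*. A source $h$ is *open* if $|B(h)|\ge2$. A *conjecture* $\alpha$ specifies $\alpha_h\in\Delta(B(h))$ at every source, and is *interior* if all of these probabilities are positive.

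A *plan* $t$ is a reduced pure strategy in $T_i(B)$, viewed as a set of moves. Its expected payoff is $u_i(t,\alpha)$. Let $w_\alpha(x)$ be the product of the chance and source probabilities on the path to node $x$, and let $w_\alpha(I)=\sum_{x\in I}w_\alpha(x)$. If $t$ contains the moves that precede $I$, let $U_I(t,\alpha)$ be the sum of $w_\alpha(z)u_i(z)$ over terminal nodes that follow $I$ and are consistent with $t$. For $e=(I,a)$ put

$$V(I,\alpha)=\max_tU_I(t,\alpha),\qquad Q(e,\alpha)=\max_{t\ni e}U_I(t,\alpha),\qquad d(e,\alpha)=V(I,\alpha)-Q(e,\alpha).$$

Move $e$ is *optimal* under $\alpha$ if $d(e,\alpha)=0$, and *strictly optimal* if it is the only optimal move at $I$.

### 2.2 Piecewise Rational Moves

Fix $i$ and $B$. A *run* is a list of consecutive moves of $i$ along a path in $T_i(B)$. It is *coherent* if all of its moves are optimal under one interior conjecture. The empty run is coherent.

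**Definition 2.** There is a *break* between consecutive moves $e$ and $(I',a')$ if some open source $h$ follows $e$ but does not follow $I'$, and the moves of $i$ after $e$ and before $h$ form a coherent run.

The leading case is an uncertain move by an opponent that comes between $i$'s two moves or is simultaneous with the second. The definition also covers an uncertain move that she could reach by playing optimally on a branch that does not lead to $I'$.

**Definition 3.** A move $e$ in $T_i(B)$ is *piecewise rational given $B$* if cutting the list of $i$'s moves up to and including $e$ at every break leaves only coherent runs.

Part of a coherent run is coherent, so it is equivalent to require that cutting at some of the breaks leaves only coherent runs. The definition involves finitely many polynomial inequalities in a conjecture, and mentions neither priors nor discounting.

**Definition 4.** Let $B^0$ allow all actions. Let $B^{r+1}(I)$ consist of the actions $a$ for which $(I,a)$ is piecewise rational given $B^r$, if there are any. Otherwise let $B^{r+1}(I)=B^r(I)$.

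The last clause applies at information sets that can no longer be reached. There we keep what was last deduced, in the spirit of Pearce (1984).

Call payoffs *generic* if the following hold for every $i$.

- **(G1)** For every $B$, if the moves of a run are optimal under some conjecture that gives its last information set positive weight, then they are strictly optimal under some interior conjecture with rational entries.
- **(G2)** The numbers $u_i(z)$ are algebraically independent over the field $\mathbb F$ generated by the chance probabilities.

**Proposition 1.** *In a game with public moves, Lebesgue-almost all payoffs are generic. For generic payoffs, $B^{r+1}\subseteq B^r$ for all $r$, and a path uses only actions in $B^{r+1}$ if and only if all of its moves are piecewise rational given $B^r$.*

Hence for generic payoffs the sequence is eventually constant at some $B^*$. A path is *piecewise rationalizable* if it uses only actions in $B^*$. All proofs are in the Appendix.

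### 2.3 Examples

The comparisons in these examples are strict, so they also hold for nearby generic payoffs.

**Example 1.** Player 1 chooses **Out**, which pays $(2,2)$, or **In**, which leads to this simultaneous game.

| | L | R |
|---|---|---|
| **U** | 3, 1 | 0, 0 |
| **D** | 0, 0 | 1, 3 |

The plan (In, D) is strictly dominated. Forward induction (Kohlberg and Mertens, 1986; van Damme, 1989) concludes that player 2 chooses L, so that player 1 enters. But In is optimal under one conjecture, D is optimal under another, and player 2's move is a break between them. Every path is piecewise rationalizable. ♦

**Example 2.** Insert two moves after In. First player 2 chooses **Stop**, which pays $(0,x)$, or **Go**. After Go, player 1 chooses **Safe**, which pays $(1,2)$, or proceeds to the simultaneous game. In and Safe are each optimal under some conjecture, but never under the same one.

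If $x=3/2$, both Stop and Go survive and create a break, so Safe survives too. If $x=-1$, the first round deletes Stop. This removes the break, and the second round deletes Safe. So higher orders of knowledge can restore inferences across a player's moves by leaving her nothing to learn between them. ♦

## 3 Comparison to Other Solution Concepts

In a signaling game each player moves once, so there are no breaks. For generic payoffs, $B^1$ consists of the undominated signals and conditionally undominated responses. These are the supports used by Fudenberg and He (2020).

In multistage games, piecewise rationalizability is related to subgame perfection as follows.

**Proposition 2.** *Consider a multistage game with generic payoffs.*

1. *Every path that has positive probability in some subgame-perfect equilibrium is piecewise rationalizable.*
2. *If the game has perfect information, the piecewise rationalizable paths are exactly those of the backward-induction outcome.*

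Extensive-form rationalizability shares the second property (Battigalli, 1997). It does not share the first, since it eliminates Out in Example 1. The proposition concerns paths, and off-path equilibrium actions can be deleted. In Example 2 with $x=-1$, Safe is part of a subgame-perfect equilibrium.

## 4 Steady-State Learning with Payoff Knowledge

### 4.1 Learning by Individual Agents

Each population is a continuum. Every period, agents are randomly matched, play the game once, and observe the terminal node. An agent survives with probability $\gamma<1$ and is otherwise replaced by a newborn. She has discount factor $\delta<1$, so she maximizes expected payoffs discounted by $\beta=\delta\gamma$.

She believes that she faces a fixed but unknown conjecture $\alpha$ in $T_i(B)$. Her prior is *regular on $B$* if it is independent across sources, and its marginal at each open source has a density equal to a Dirichlet density times a continuous, strictly positive function on $\Delta(B(h))$. This is the condition that Fudenberg and He (2020) place on receivers' priors. Posteriors of regular priors are regular, and their means are interior.

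A *policy* maps personal histories to plans. It is *optimal* if it maximizes expected discounted payoff after every history.

### 4.2 Orders of Payoff Knowledge

As in Fudenberg and He (2020), payoff knowledge restricts the support of the prior at each information set. Call a move *possible given $B$* if it is made with positive prior probability by an optimal policy, for some $\beta<1$ and some prior regular on $B$.

Let $K^0$ allow all actions. Let $K^{r+1}(I)$ be the actions at $I$ that are possible given $K^r$, or $K^r(I)$ if there are none. An agent has *order-$r$ knowledge* if her prior is regular on $K^r$. Order 1 says that she knows her opponents' payoffs and that they are optimizing learners. Order 2 adds that she knows they have order-1 knowledge, and so on. *Common knowledge* refers to the limit of this sequence.

### 4.3 Steady States

Fix priors regular on $B$ and an optimal policy for each population. Let $P_{in}(\pi_{-i})$ be the distribution of the plan of an age-$n$ agent whose opponents' plans have been drawn independently from $\pi_{-i}$. A *steady state* is a profile of distributions over plans such that

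$$\pi_i=(1-\gamma)\sum_{n\ge0}\gamma^nP_{in}(\pi_{-i})\qquad\text{for all }i.$$

This makes sense only if play stays within $B$. It can fail to do so in Example 1 if $B$ excludes D.

## 5 Payoff Knowledge and Piecewise Rationalizability

### 5.1 Piecewise Rationality Is Necessary

**Theorem 1.** *Consider a game with public moves and any payoffs. For every restriction $B$, every $\beta<1$ and every prior regular on $B$, the plans chosen by an optimal policy contain only moves that are piecewise rational given $B$.*

Suppose a run without breaks is not coherent. Then following it is always myopically suboptimal, and it reveals only sources that a myopically optimal plan would avoid. The agent can do better by never visiting those sources, and feeding her old policy imaginary observations of them drawn from her prior. Independence ensures that this does not distort her inferences about anything else.

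### 5.2 Piecewise Rationality Is Sufficient

**Theorem 2.** *Consider a game with public moves and generic payoffs. Let $e^*$ be piecewise rational given $B$, and let $C>0$. For every $\beta<1$ sufficiently close to 1:*

1. *There is a prior regular on $B$ under which every optimal policy makes the move $e^*$ more than $C$ times in discounted prior expectation.*
2. *There is a prior regular on $B$ under which every optimal first-period plan contains $e^*$.*

Cut the moves up to and including $e^*$ at breaks into the smallest possible number of coherent runs $S_1,\dots,S_J$. Let $I_j$ be the first information set of $S_j$, let $f_j$ be its last move, and let $X_j$ be the set of sources that follow $f_j$. Let $D_j$ be the sources whose last preceding move of $i$ is $f_j$, and let $Y_j$ be those that follow $I_{j+1}$. Then $X_{j+1}\subseteq Y_j\subseteq X_j$.

The first lemma chooses a conjecture for each piece and a source to be tested at each cut.

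**Lemma 1.** *There are rational interior conjectures $\alpha^1,\dots,\alpha^J$ and open sources $k_j\in X_j\setminus Y_j$, for $j<J$, such that:*

1. *The moves of $S_j$ are strictly optimal under $\alpha^j$.*
2. *$\alpha^{j+1}$ agrees with $\alpha^j$ outside $D_j\cup Y_j$.*
3. *Either $k_j\in D_j$, or $D_j$ has no open source and the moves between $f_j$ and $k_j$ are strictly optimal under $\alpha^j$.*

In the *level-$j$ problem*, the agent must choose plans that contain $f_{j-1}$, with no constraint if $j=1$. Her loss and her *taxed loss* in each period are

$$L_j(t,\alpha)=V(I_j,\alpha)-U_{I_j}(t,\alpha),\qquad L_j^+(t,\alpha)=L_j(t,\alpha)+\Pr(e^*\text{ is made}\mid t,\alpha).$$

Let $R_j(H,\mu)$ and $R_j^+(H,\mu)$ be the least expected undiscounted totals of these losses over $\lfloor H\rfloor$ periods under prior $\mu$. Both are nondecreasing in $H$. A prior is *$j$-simple* if it is a product of finitely supported marginals with rational interior atoms, and is degenerate at $\alpha^j$ outside $X_j$.

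**Lemma 2.** *For each $j$ and $C$ there is an $M$ such that, for all large $H$, some $j$-simple prior $\mu$ satisfies*

$$R_j(H\ell,\mu)\le M\quad\text{and}\quad R_j^+(H/\ell,\mu)\ge R_j(H\ell,\mu)+C,\qquad\text{where }\ell=\lceil(\log H)^2\rceil .$$

A tax on $e^*$ can be this costly only if the untaxed agent makes $e^*$ often. So the lemma identifies optimal behavior without solving the dynamic program.

To prove it, we make the agent almost sure that $S_j$ is a mistake. She keeps a faint hope that it is not, and this hope requires $k_j$ to play one particular action almost always. Any other action there is a *strike*, which divides the odds of her hope by a huge factor. Every other observation changes the odds by a bounded factor. We tune the prior so that she needs $m$ strikes before giving up. She must therefore pass through $S_j$ many times, and these passages give her a long horizon in the level-$(j+1)$ problem, where the construction is repeated.

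### 5.3 Common Knowledge

**Theorem 3.** *Consider a game with public moves and generic payoffs. There is a $\bar\beta<1$ such that the following hold for every $r$.*

1. *$K^r=B^r$. This remains true if the discount factor in the definition of $K^r$ is fixed at any $\beta\in(\bar\beta,1)$.*
2. *For any $\delta$, $\gamma$ and priors regular on $B^r$, agents take only actions in $B^{r+1}$. No agent observes an event of prior probability zero, and a steady state exists.*
3. *If $\delta\gamma>\bar\beta$, then for each path that uses only actions in $B^{r+1}$, there are priors regular on $B^r$ under which it has positive probability in every steady state.*

*In particular, a path occurs in some steady state under common knowledge if and only if it is piecewise rationalizable.*

We draw two consequences for aggregate play.

**Corollary 1.** *Consider a multistage game with generic payoffs, and priors regular on $B^*$.*

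1. *If the game has perfect information, every steady state has the backward-induction outcome, for all $\delta$ and $\gamma$.*
2. *For every pure subgame-perfect equilibrium and every $\delta<1$, the priors can be chosen so that the equilibrium outcome is a steady-state outcome for every $\gamma$.*

The priors in the second part depend on $\delta$. The next result holds them fixed. For it, complete each plan with actions from $B^r$ at information sets that the agent believes cannot be reached.

**Corollary 2.** *In a game with public moves and generic payoffs, fix priors regular on $B^r$. Every limit of steady states as $\delta,\gamma\to1$ is equivalent to a Nash equilibrium of the original game that uses only actions in $B^r$, on and off the path.*

### 5.4 How Much Patience Is Needed in Example 1

Let $p$ be the probability of L and $\bar p$ its posterior mean. U and D reveal the same information, so player 1 chooses (In, D) only if $\bar p\le1/4$. Her full-information payoff is $\max(2,3p)\le2+p$, with strict inequality for interior $p$. So (In, D) can be optimal under a regular prior only if

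$$(1-\beta)(1-\bar p)+\beta(2+\bar p)>2,$$

which requires $\beta>5/6$.

Conversely, let $\beta>5/6$. Put probability just below $1/4$ on $p=1$ and the rest on $p=0$. Then (In, D) attains the left side and is the unique optimal first plan. By continuity it remains so under nearby regular priors.

Thus if $\beta$ is commonly known to be at most $5/6$, three orders of knowledge eliminate D, R and Out in turn, as forward induction prescribes. If it exceeds $5/6$, no order of knowledge eliminates anything.

## 6 Conclusion

In generic games with public moves, knowing that an opponent is an optimizing learner with independent priors tells a player that her moves are piecewise rational, and excludes no other move. Iterating this restriction gives priors that reflect any order of payoff knowledge and are never contradicted by experience.

This resolves the difficulty raised by Fudenberg and He (2020) for a large class of games, but not for all. Our proofs use (P1), (P2) and independence, so they do not cover moves that stay hidden, private information that persists across a player's own moves, or correlated priors. We also have not determined which of the equilibria allowed by Corollary 2 arise in the patient limit with fixed priors.

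## A Appendix

### A.1 Preliminaries

By (P1) and perfect recall, each source and each information set of $i$ follows a well-defined list of $i$'s moves. No path meets a source twice, so payoffs are affine in each $\alpha_h$. We use four facts.

**Decomposition.** $Q(e,\alpha)$ is the contribution of the terminal nodes whose last move of $i$ is $e$, plus the sum of $V(I',\alpha)$ over her information sets $I'$ that come next after $e$. Telescoping gives

$$V(I,\alpha)-U_I(t,\alpha)=\sum_{e\in t\text{ at or after }I}d(e,\alpha),\qquad \max_{t'}u_i(t',\alpha)-u_i(t,\alpha)=\sum_{e\in t}d(e,\alpha).\tag{1}$$

**Locality.** Let $I$ come next after $e$, and let $x$ be the common preceding node given by (P2). For $z$ after $I$, $w_\alpha(z)$ is $w_\alpha(x)$ times a factor that involves only sources that follow $I$ and sources whose last preceding move of $i$ is $e$. For interior conjectures, these sources therefore determine which moves at or after $I$ are optimal.

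**Monotonicity.** Suppose we change a conjecture only at sources that follow $f$, without lowering $Q(f,\cdot)$. This does not lower the value of any move that precedes $f$. It leaves unchanged the values of the alternatives to $f$ and to those moves. So a run ending in $f$ that was optimal, or strictly optimal, remains so.

**Extension.** If $I$ lies in $T_i(B)$ and the move before it, if any, is piecewise rational, then $I$ has a piecewise rational move. To find one, append a move that is optimal under a conjecture that makes the last piece coherent.

### A.2 Proof of Proposition 1

(G2) fails only on countably many zero sets of nonzero polynomials. For (G1), fix $B$ and a run whose last move is $f=(I,a)$. Suppose its moves are optimal under $\alpha$ and $w_\alpha(I)>0$. Add $\epsilon>0$ to all payoffs after $f$. This raises the value of each move of the run by $\epsilon w_\alpha(I)$ and leaves the alternatives unchanged. The moves are then strictly optimal under $\alpha$, and hence under nearby rational interior conjectures. So each line in this direction contains at most one payoff vector where (G1) fails for this run. The failure set is semialgebraic, and by Fubini's theorem it is null.

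Now let $B'\subseteq B$. An interior conjecture for $B'$ extends to a conjecture for $B$ that gives the same weights to nodes of $T_i(B')$ and zero weight to other nodes. By (G1), runs that are coherent given $B'$ are coherent given $B$. Hence breaks given $B'$ are breaks given $B$, and moves that are piecewise rational given $B'$ are piecewise rational given $B$. Induction gives $B^{r+1}\subseteq B^r$.

A path that uses only actions in $B^{r+1}$ thus lies in $T_i(B^r)$ for each participant $i$. Apply Extension successively along her moves. At each of her information sets the first clause of Definition 4 applies, so her move there is piecewise rational given $B^r$. The converse is immediate. ∎

### A.3 Proof of Proposition 2

*Part 1.* Fix a subgame-perfect equilibrium $\sigma$. Write $B_i^r(y)$ for the actions allowed to $i$ at history $y$, and say $i$ is *free* at $y$ if there are at least two. Say $y'$ is *$j$-reachable from $y$* if it equals or follows $y$, and between them all players other than $j$ use actions in the support of $\sigma$. We prove the following by induction on $r$.

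> **Claim $r$.** If $y$ is the root or $j$ is free at $y$ under $B^r$, and $y'$ is $j$-reachable from $y$, then $\operatorname{supp}\sigma_i(y')\subseteq B_i^r(y')$ for all $i\ne j$.

Taking $y$ to be the root gives Part 1. Claim 0 is trivial. Assume Claim $r$, take $j,y,y',i$ as in Claim $r+1$, and let $a\in\operatorname{supp}\sigma_i(y')$. All terms below refer to $B^r$.

By Claim $r$, $a\in B_i^r(y')$, so we may assume $B_i^{r+1}(y')\neq B_i^r(y')$. Then $i$ is free at $y'$ and has a piecewise rational move there. So $y'$ lies in $T_i(B^r)$, and her moves on the way to it are piecewise rational.

Move $y$ forward along the path, if necessary, so that $j$ is not free at any later history up to and including $y'$. Write $y=y_0,\dots,y_n=y'$. Unless $y$ is the root, $j$'s choice at $y$ creates a break before $i$'s move there. It therefore suffices to show that $i$'s moves at $y_0,\dots,y_{n-1}$, followed by $a$, form a coherent run. All of these moves are in the support of $\sigma_i$.

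It is enough to find an interior conjecture under which the moves at histories where $i$ is free are optimal. Indeed, suppose the moves of the run before $y_l$ are optimal and $i$ is not free at $y_l$. An optimal move at $y_l$ is then piecewise rational. So it is the only element of $B_i^r(y_l)$, which is the move on the path.

Suppose $i$ is free at $y_l$. If $l=0<n$, suppose also that $j$'s action at $y_0$ is in the support of $\sigma_j$. By Claim $r$, $\sigma_{-i}$ uses only allowed actions at histories that are $i$-reachable from $y_l$. Since $j$ is not free at $y_1,\dots,y_n$, it follows step by step that his actions from $y_l$ to $y_n$ are in the support of $\sigma_j$. So some conjecture agrees with $\sigma_{-i}$ at all histories $i$-reachable from $y_l$ and gives $y_n$ positive weight. By subgame perfection the moves from $y_l$ on are optimal under it, and by (G1) they are coherent.

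Applying this at the first history where $i$ is free completes the induction, except when $i$ is free at $y_0$, $n\geq 1$, and $j$'s action $b$ at $y_0$ is outside the support of $\sigma_j$. In that case $i$'s move at $y_0$ is optimal against $\sigma_{-i}$, which is available as a conjecture by Claim $r$ and does not use $b$. By (G1), applied with $b$ deleted, the move is strictly optimal under an interior conjecture for the smaller tree. If we now give $b$ a small enough positive probability, the move stays optimal whatever the conjecture after $b$. In the subgame at the first $y_l$ with $l\ge1$ where $i$ is free, use the interior conjecture from the previous paragraph.

*Part 2.* Suppose some player is free under $B^*$ at a history that $B^*$ allows. Take a last such history $y$, with mover $i$. For $a\in B_i^*(y)$, let $v(a)$ be her expected payoff when everyone takes their only allowed action after $a$.

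By Proposition 1, $a$ is piecewise rational given $B^*$. Let $\alpha$ be an interior conjecture under which its last piece is optimal. An optimal continuation under $\alpha$ consists of piecewise rational moves, so it stays within $B^*$. Hence the conditional value of $a$ is $v(a)$, while that of any other $a'\in B_i^*(y)$ is at least $v(a')$. Thus $v(a)\ge v(a')$. By symmetry the two are equal, contradicting (G2). So $B^*$ allows only one outcome, and Part 1 identifies it. ∎

### A.4 Proof of Theorem 1

A plan with a move that is not piecewise rational contains a run $e_1,\dots,e_n$ that has no internal break and is not coherent. Since posteriors are regular, it suffices to show that an optimal first-period plan does not contain $e_n$.

Let $I$ be the information set of $e_1$. A *side set* is an information set that comes next after some $e_l$ with $l<n$, other than that of $e_{l+1}$. The absence of breaks has two consequences.

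- No open source has $e_l$, with $l<n$, as its last preceding move of $i$.
- Under any interior conjecture, an optimal continuation from a side set meets no open source.

By Locality, the value of such a continuation is a constant times the weight of the preceding node. Hence each side set has a *safe* continuation, which meets no open source and is optimal under all interior conjectures.

Let $F$ be the open sources that follow $e_n$ or a side set. Given a plan $t$ and an interior conjecture $\bar\alpha$, define a plan $\tilde t$ as follows.

- If $e_n\in t$, replace the continuation from $I$ by one that is optimal under $\bar\alpha$.
- If $e_n\notin t$, replace the continuation from each side set that $t$ reaches by the safe one.

Since the run is not coherent, $\tilde t$ does not contain $e_n$, and it meets no source in $F$. By (1), $u_i(\tilde t,\bar\alpha)\ge u_i(t,\bar\alpha)$, with strict inequality in the first case.

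Take any policy whose first plan contains $e_n$, and construct a new one. At birth, the agent privately draws $\hat\alpha_F$ from her prior on $F$. By independence, $\hat\alpha=(\hat\alpha_F,\alpha_{-F})$ has the same distribution as the true $\alpha$. She keeps a virtual history. Each period she finds the old policy's plan $t$ and posterior mean $\bar\alpha$ at that history, and plays $\tilde t$.

She then forms a virtual observation. She keeps the real path until it reaches $I$, in the first case, or a side set, in the second, and keeps all of it if this never happens. This part meets no source in $F$. From there on, $t$ can meet only open sources in $F$, so she can simulate the rest of its path using $\hat\alpha_F$.

The virtual history is thus distributed as the old policy's history against $\hat\alpha$. Conditional on it, $\hat\alpha$ has independent coordinates with mean $\bar\alpha$. Since $u_i(\tilde t,\alpha)=u_i(\tilde t,\hat\alpha)$, her conditional expected real payoff is $u_i(\tilde t,\bar\alpha)$, where the old policy earns $u_i(t,\bar\alpha)$. She gains strictly in the first period and weakly in all others. Private randomization cannot raise the optimal value, so the old policy is not optimal. ∎

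### A.5 Proof of Lemma 1

By (G1), choose rational interior conjectures that satisfy (1) of the lemma. If $D_j$ contains an open source, let it be $k_j$.

Otherwise the break after $f_j$ gives an information set $I'\ne I_{j+1}$ that comes next after $f_j$, and a coherent run from $I'$ to an open source $h$. By (G1) and Locality, we can change $\alpha^j$ only at sources after $I'$ to get a rational interior $\alpha'$ under which this run is strictly optimal. There are two cases.

- If $V(I',\alpha')\ge V(I',\alpha^j)$, replace $\alpha^j$ by $\alpha'$ and let $k_j=h$. By Monotonicity, $S_j$ is still strictly optimal.
- If $V(I',\alpha')<V(I',\alpha^j)$, the optimal continuation from $I'$ under $\alpha^j$ must meet an open source, since otherwise it would earn the same under $\alpha'$. Let $k_j$ be such a source. The moves leading to it are strictly optimal, because (G2) excludes ties under rational interior conjectures.

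Finally, for $j=1,2,\dots$ in turn, overwrite $\alpha^{j+1}$ with $\alpha^j$ outside $D_j\cup Y_j$. By Locality this preserves the other two properties. ∎

### A.6 Proof of Lemma 2

We use downward induction on $j$. For $j=J$, take $\mu$ degenerate at $\alpha^J$, so that $R_J=0$. Every plan either contains $e^*$ or makes a strictly suboptimal move at an information set of $S_J$. So $L_J^+$ is bounded away from zero and $R_J^+(H/\ell,\mu)\to\infty$.

Now let $j<J$. Write $f,k,X,U$ for $f_j,k_j,X_j,U_{I_j}$, and let $p=\alpha^{j+1}_k$. All plans below contain $f_{j-1}$. Let $\bar L$ bound the taxed losses at all levels. The letter $c$ denotes positive constants that do not depend on $H$.

**Step 1: The inner prior.** Given $b\in B(k)$, call any other action at $k$ a *strike*. Let $q\in(0,1)$ be the probability of a strike under $\alpha^{j+1}$ for a plan that contains all moves preceding $k$. Neither $k$ nor any source before it is in $X_{j+1}$. So $q$ is also the strike probability throughout the support of any $(j+1)$-simple prior.

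For an even integer $n$, let $m=\lceil qn\rceil$, and let $\tau$ be the time of the $m$th success in independent trials with success probability $q$. By Chernoff's bound and the induction hypothesis, we can fix $n$ so large that, for every $b$,

$$m>|X|,\qquad \bar Ln\Pr(\tau<n/2)\le1,\qquad \bar L\,\mathbb E(\tau-2n)^+\le1,\tag{2}$$

and some $(j+1)$-simple prior $\nu$ satisfies

$$R_{j+1}^+(n/2,\nu)\ge R_{j+1}(2n,\nu)+C+3.\tag{3}$$

**Step 2: Under $\nu$, the run $S_j$ is a mistake.** By minimality of $J$, the concatenation $S_jS_{j+1}$ is not coherent. In particular, some plan omits $f$. Let $t^0$ maximize $U(\cdot,\alpha^j)$ among such plans. The payoffs of these plans do not depend on the sources in $X$. For $\alpha$ that agrees with $\alpha^j$ outside $X$, put

$$G(\alpha)=\max_{t\ni f}U(t,\alpha)-U(t^0,\alpha^j).$$

The moves of $S_j$ are all optimal exactly when $G(\alpha)\ge0$. Also $G(\alpha^j)>0$, and $G$ is convex in $\alpha_k$.

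We claim that $G<0$ on $\operatorname{supp}\nu$. Suppose $G(\alpha)\ge0$ for some $\alpha$ in this support. The conjectures $\alpha$ and $\alpha^{j+1}$ differ only on $X_{j+1}$. If $Q(f_{j+1},\alpha)\ge Q(f_{j+1},\alpha^{j+1})$, Monotonicity makes $S_{j+1}$ optimal under $\alpha$. Otherwise it makes $S_j$ optimal under $\alpha^{j+1}$. Either way $S_jS_{j+1}$ is coherent, a contradiction.

**Step 3: A hope that depends on $k$.** Fix $\alpha^0\in\operatorname{supp}\nu$. For $x\in[0,1]$, add the atom $(1-x)\alpha^0_h+x\alpha^j_h$ to the support of $\nu_h$ at each $h\in X\setminus\{k\}$. Let $\Omega_x$ be the product of the resulting supports. By Lemma 1 and Locality, at every $\alpha\in\Omega_x$, a best plan among those containing $f$ reaches $k$.

Write $\alpha[b]$ for $\alpha$ with a point mass on $b$ at $k$. We claim that for some rational $x$ and some $b$,

$$G<0\text{ on }\Omega_x,\qquad G(\alpha[b])>0\text{ for some }\alpha\in\Omega_x.\tag{4}$$

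The set $\Omega_1$ contains a conjecture that equals $\alpha^j$ except at $k$. So if $G<0$ on $\Omega_1$, convexity gives (4) with $x=1$.

Otherwise let $x^*>0$ be the first zero of the continuous function $x\mapsto\max_{\Omega_x}G$. Let it be attained at $\alpha$ by a plan $t\ni f$. Suppose $G(\alpha[b])\le0$ for every $b$. Since $\alpha_k=p$ is interior and $U(t,\cdot)$ is affine in $\alpha_k$, we get

$$U(t,\alpha[b])=U(t^0,\alpha^j)\quad\text{for every }b\in B(k).$$

These are homogeneous linear equations in the payoffs with coefficients in $\mathbb F(x^*)$. There are at least two of them. They are linearly independent, because only the equation for $b$ gives positive weight to terminal nodes that follow $b$ at $k$. So two of the payoffs lie in the field generated over $\mathbb F$ by the other payoffs and $x^*$. The transcendence degree of the payoffs is then less than their number, contradicting (G2).

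Hence $G(\alpha[b])>0$ for some $b$, and (4) holds for rational $x$ just below $x^*$. Fix such $x$ and $b$, together with the corresponding $q$, $m$ and $\tau$, and write $\Omega=\Omega_x$.

**Step 4: The prior.** For small rational $\rho>0$, let $p_\rho$ put weight $1-\rho$ on $b$ and weight $\rho$ on $p$. At each $h\in X$, let $\mu_h$ put weight $1-\eta$ on $\nu_h$ and weight $\eta$ on the added atom, where the added atom at $k$ is $p_\rho$. Outside $X$, let $\mu_h=\nu_h$. The product $\mu$ is $j$-simple, and $\mu\ge(1-\eta)^{|X|}\nu$.

Call $\alpha\in\operatorname{supp}\mu$ *favorable* if $\alpha_k=p_\rho$ and $G(\alpha[b])>0$. By (4) and convexity, $G<0$ at all other points of the support, so $t^0$ has zero loss there. There is a $\kappa>0$ such that $G\le-\kappa$ on $\Omega$ and, for all small $\rho$, $G\ge\kappa$ at favorable points.

The probability of the favorable points does not depend on $\rho$. It is continuous in $\eta$, vanishes at $\eta=0$, and is at least $c\eta^{|X|}$ for $\eta\le1/2$. For large $H$, choose $\eta\le 1/2$ to make this probability $H^{-1/2}$, and choose $\rho$ with $H^{-1/2}\le\rho^{m-1/2}\le2H^{-1/2}$. Then

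$$H^{1/2}\rho^{m}\le2\rho^{1/2},\qquad H^{1/2}\rho^{m-1}\ge\rho^{-1/2}.\tag{5}$$

Here $\rho$ has order $H^{-1/(2m-1)}$ and $\eta=O(H^{-1/(2|X|)})$. Since $m>|X|$, both $\rho$ and $\eta/\rho$ vanish faster than any power of $1/\ell$.

Let $A=\mathbb E_\nu\sum_{e\in S_j}d(e,\alpha)$.

**Step 5: An upper bound.** We show that

$$R_j(H\ell,\mu)\le Am/q+R_{j+1}(2n,\nu)+1+o(1).\tag{6}$$

The agent begins with a test phase, in which her plans contain $f$. At and after $I_{j+1}$ she follows a policy that attains $R_{j+1}(2n,\nu)$, continuing arbitrarily after period $2n$. At information sets that neither precede, equal, nor follow $I_{j+1}$, she uses moves that are optimal under $\alpha^{j+1}$. Those moves affect neither learning nor losses in the level-$(j+1)$ problem under $\nu$. They are optimal throughout $\operatorname{supp}\nu$, and they include the moves between $f$ and $k$. So by (1), her loss on $\operatorname{supp}\nu$ is $\sum_{e\in S_j}d(e,\alpha)+L_{j+1}$.

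If the $m$th strike arrives within $\ell$ periods, she stops testing at that point and plays $t^0$ forever. Otherwise, after period $\ell$, she plays every plan $\lceil\ell/\rho\rceil$ times. She estimates each $\alpha_h$ by the atom nearest to its empirical distribution in this second phase, and thereafter plays a plan with zero loss under the estimate.

At every point of $\operatorname{supp}\mu$, each source in $X$ is reached by some plan with probability at least $c\rho$. Distinct atoms are at least $c$ apart. By Chernoff's bound the estimate is wrong with probability $O(e^{-c\ell})$. This contributes $o(1)$, since $H\ell e^{-c\ell}\to0$. The other losses are of three kinds.

- Under $\nu$, the test fails to finish within $\ell$ periods with probability $O(e^{-c\ell})$. Since $\mathbb E\tau=m/q$, (2) bounds the expected loss by $Am/q+R_{j+1}(2n,\nu)+1+o(1)$.
- The remainder $\mu-(1-\eta)^{|X|}\nu$ has mass $O(\eta)$. Losses under it during the two phases contribute $O(\eta\ell/\rho)=o(1)$.
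- Switching to $t^0$ is costly only at favorable points, where it has probability at most $(\ell\rho)^m$. By (5), this contributes at most $H^{-1/2}(\ell\rho)^m\bar LH\ell=o(1)$.

This proves (6), which also supplies the bound $M$.

**Step 6: A lower bound.** We show that

$$R_j^+(H/\ell,\mu)\ge Am/q+R^+_{j+1}(n/2,\nu)-1-o(1).\tag{7}$$

It suffices to consider a sequence $H\to\infty$ along which the left side is at most some constant $M'$. Take a policy that attains it. Let $N$ be the number of periods whose plan contains $f$, and let $W$ be the number of strikes. Fix $\alpha\in\operatorname{supp}\nu$. Each of those $N$ periods costs at least $\kappa$ under $\alpha$, so $\mathbb E_\alpha N$ is bounded.

Fix an integer $N_0$ and let $E=\{N\le N_0,\ W<m\}$. Compare the likelihood of a history at a favorable point with its likelihood at $\alpha$. Only periods whose plan contains $f$ matter. Each strike contributes a factor $\rho$, and every other observed action contributes a factor of at least $c$. So on $E$ the likelihood ratio is at least $c^{N_0}\rho^{m-1}$. At a favorable point, each period whose plan omits $f$ costs at least $\kappa$. Therefore

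$$M'\ge H^{-1/2}\,\kappa\,(\lfloor H/\ell\rfloor-N_0)\,c^{N_0}\rho^{m-1}\,\Pr\nolimits_\alpha(E).$$

By (5), the coefficient of $\Pr_\alpha(E)$ diverges, so $\Pr_\alpha(E)\to0$. Markov's inequality makes $\Pr_\alpha(N>N_0)$ uniformly small for large $N_0$. Hence $\Pr_\alpha(W<m)\to0$.

Under $\alpha$, a period whose plan contains $f$ yields a strike with probability at most $q$, and other periods yield none. It follows that

$$\mathbb E_\alpha N\ge m/q-o(1),\qquad \Pr\nolimits_\alpha(N<n/2)\le\Pr(\tau<n/2)+o(1).\tag{8}$$

By (1), in periods whose plan contains $f$ we have $L_j^+\ge\sum_{e\in S_j}d(e,\alpha)+L_{j+1}^+$. By (8), the first term totals at least $Am/q-o(1)$ in expectation under $\nu$.

For the second term, note that observations in the other periods have the same distribution throughout $\operatorname{supp}\nu$, so they can be simulated. The first $n/2$ periods whose plans contain $f$ therefore define a randomized policy for the level-$(j+1)$ problem. If there are fewer than $n/2$, complete the policy arbitrarily. By (2) and (8), this completion has expected cost at most $1+o(1)$. So the second term totals at least $R_{j+1}^+(n/2,\nu)-1-o(1)$.

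Since losses are nonnegative and $\mu\ge(1-\eta)^{|X|}\nu$, (7) follows. Combining (3), (6) and (7) proves the lemma. ∎

### A.7 Proof of Theorem 2

For a prior $g$, let $\mathcal R(g)$ be the least expected $\beta$-discounted sum of the regrets $\max_{t'}u_i(t',\alpha)-u_i(t,\alpha)$. Optimal policies attain it. Define $\mathcal R^+(g)$ in the same way, with a unit tax each time $e^*$ is made.

Put $H=1/(1-\beta)$, and take $\mu$ from Lemma 2 with $j=1$ and $C+1$ in place of $C$. By (1), regret is at least $L_1$. It equals $L_1$ on $\operatorname{supp}\mu$ when the moves that are not at or after $I_1$ are optimal under $\alpha^1$. Hence, as $\beta\to1$,

$$\mathcal R(\mu)\le R_1(H\ell,\mu)+o(1),\qquad \mathcal R^+(\mu)\ge\beta^{H/\ell}\big(R_1(H\ell,\mu)+C+1\big).$$

Since $\beta^{H/\ell}\to1$ and $R_1(H\ell,\mu)\le M$, we have $\mathcal R^+(\mu)-\mathcal R(\mu)>C$ for all $\beta$ near 1.

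Fix such a $\beta$. Each finite-horizon truncation of $\mathcal R$ or $\mathcal R^+$ is a minimum of finitely many integrals of continuous functions, and the truncations converge uniformly. So both are weakly continuous in the prior. Approximating each marginal of $\mu$ by a continuous positive density gives a regular $g$ with $\mathcal R^+(g)-\mathcal R(g)>C$. A policy that attains $\mathcal R(g)$ must then pay more than $C$ in expected discounted tax. This proves Part 1.

Suppose that at every posterior of $g$, some plan without $e^*$ attained the maximum in the Bellman equation. Choosing these plans would give an optimal policy that never makes $e^*$, contrary to Part 1. So at some posterior every optimal plan contains $e^*$. That posterior is regular, which proves Part 2. ∎

### A.8 Proof of Theorem 3

There are finitely many restrictions and moves, so one $\bar\beta$ serves for all of them in Theorem 2 with $C=1$. By Theorems 1 and 2, a move is possible given $B$ exactly when it is piecewise rational given $B$, even if $\beta>\bar\beta$ is fixed. Induction on $r$ gives Part 1.

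For Part 2, proceed along the path of any match. As long as all earlier actions are in $B^r$, the mover's information set lies in $T_i(B^r)$. By Theorem 1 her action is in $B^{r+1}\subseteq B^r$. So play stays within $B^r$, and every personal history that occurs has positive prior probability. The right side of the steady-state equation therefore maps profiles of distributions over plans made of piecewise rational moves into the same set. It is a uniform limit of polynomials, so Brouwer's theorem gives a steady state.

For Part 3, Proposition 1 shows that each participant's last move on the path is piecewise rational given $B^r$. Give her population the prior from Part 2 of Theorem 2 for that move. A match among newborns then follows the path with positive probability, and such matches have positive probability in every steady state. ∎

### A.9 Proofs of the Corollaries

*Corollary 1.* Part 1 follows from Theorem 3 and Proposition 2.

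For Part 2, let $\sigma$ be the equilibrium. By the Claim in A.3, there is a pure conjecture in $T_i(B^*)$ that agrees with $\sigma_{-i}$ at every history that $i$ can reach against $\sigma_{-i}$. Choose a regular prior under which the mean probabilities of all actions outside this conjecture sum to at most $\epsilon$. Observing an action raises its posterior mean probability, so this bound persists while the agent sees only equilibrium paths.

At any such history, following $\sigma_i$ forever has expected discounted regret $O(\epsilon/(1-\delta))$. By (G2), a plan that departs from $\sigma_i$ on the equilibrium path has expected regret at least $c-O(\epsilon)$ in the current period, for some fixed $c>0$. So for small $\epsilon$ and every $\gamma$, optimal policies stay on the equilibrium path. The distributions of plans generated by independent draws from the equilibrium outcome then form a steady state. ∎

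*Corollary 2.* Theorem 1 of Fudenberg and He (2026a) concerns an agent who repeatedly chooses among finitely many finite trees with unknown source probabilities and observes the realized path. Her prior has a density, relative to a product of Dirichlet distributions, that is bounded above and away from zero. The theorem implies that the expected regret of any optimal policy, averaged over ages with weights $(1-\gamma)\gamma^n$ for any $\gamma\ge\beta$, tends to zero as $\beta\to1$, uniformly in the true source probabilities.

By Theorem 3 and Kuhn's theorem, the opponents' completed plans in a steady state are equivalent to a conjecture in $T_i(B^r)$. This tree contains all of $i$'s own actions, and regular priors satisfy the density bound. So each population's loss relative to a best response in the original game tends to zero, and every limit is a Nash equilibrium. The completed plans use only actions in $B^r$, so the equivalent behavior strategies can be chosen to do so as well. ∎
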